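# Minimax estimation of integrated squared density derivatives from two measurements with unknown errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate $\theta_r=\int\{f^{(r)}\}^2$ when each individual is measured twice, with i.i.d. errors of unknown distribution. The density $f$ belongs to a Sobolev ball of order $s$, with $s>r$ and $s\ge1$. The errors need not be symmetric or have moments, and their characteristic function may have zeros. We only ask that a local average of its squared modulus lie above an envelope. We determine the minimax risk, up to constants, for every suitably normalized envelope that decays at least as fast as an integrable power on all scales. For errors of order $\beta>1/2$ the minimax root mean squared error is of order
$$n^{-2(s-r)/\max\{4(s-r),\;2s+2\beta+1/2,\;4\beta\}}.$$
Hence the known-error rate is attainable if and only if $s\ge\beta-1/4$. The same threshold is sharp in the classical two-sided class of ordinary smooth errors, when the constants defining that class are far enough apart. A fully data-driven estimator attains the envelope rates in probability up to a factor $(\log n)^2$, and is root-$n$ asymptotically normal when $s>2r+\beta+1/4$. This holds even in some cases where $f$ is not identified.

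**Key words and phrases:** adaptive estimation, deconvolution, errors-in-variables, minimax rate, moment matching, quadratic functional, repeated measurements.

## 1 Introduction

Plug-in bandwidth selectors require an estimate of $\theta_r=\int\{f_X^{(r)}\}^2$, where $f_X$ is the density of interest. For error-free data the optimal rates go back to Bickel and Ritov (1988). Delaigle and Gijbels (2001) proposed a kernel estimator for data observed with an additive error of known distribution. For $r=0$, Butucea (2007) obtained the rate $n^{-1/2}+n^{-4s/(4s+4\beta+1)}$ when $f_X$ has Sobolev smoothness $s$ and the known error is ordinary smooth of order $\beta$. See Neubert, Comte and Johannes (2024) for multiplicative errors. Kroll (2018) treated a Gaussian sequence model in which the eigenvalues of the operator are observed directly, with noise.

In applications the error distribution is seldom known, and the usual remedy is to measure each individual twice. Work on this model has concentrated on the density itself. See Kotlarski (1967), Li and Vuong (1998) and Comte and Kappus (2015), who assume that the characteristic functions have no zeros. Capitao-Miniconi, Gassiat and Lehéricy (2024) allow zeros for light-tailed signals and obtain logarithmic rates. For symmetric errors, Delaigle, Hall and Meister (2008) showed that estimating the error distribution costs nothing when $f_X$ is smooth enough, and left a range of smoothness undecided. Their bandwidth is obtained by inserting an estimated error characteristic function in the plug-in rule, so it rests on an estimate of $\theta_2$. To our knowledge, the best possible accuracy of such an estimate has not been determined.

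This paper determines it, for two measurements with i.i.d. errors and Sobolev smoothness $s>r$, $s\ge1$. The starting point is that $\theta_r$ does not depend on the phase of the characteristic function of $X$. We recover the modulus by comparing individuals whose within-individual differences are close. This requires neither symmetry nor the absence of zeros. There are three main results.

* Theorem 1 gives the minimax risk, up to constants and for all sample sizes, over error classes defined by a lower envelope satisfying Condition B below. It covers ordinary smooth envelopes of order $\beta>1/2$ and supersmooth envelopes. For ordinary smooth envelopes a third regime, with rate $n^{-(s-r)/(2\beta)}$, appears next to the two classical ones when $s<\beta-1/4$.
* Theorem 2 shows that the threshold $s=\beta-1/4$ remains sharp for errors whose characteristic function is bounded above and below by multiples of $|t|^{-\beta}$. Below the threshold every estimator loses a power of $n$. For this smaller class we do not find the exact power.
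* Theorem 3 gives an estimator that knows neither $s$ nor the envelope. It loses at most a factor $(\log n)^2$ in probability, and it is root-$n$ asymptotically normal when $s>2r+\beta+1/4$.

Section 2 defines the estimator and the error classes. Section 3 states the results and discusses the choice of the smoothing parameter. Section 4 gives examples, including one in which $f_X$ is not identified. All remaining proofs are in the Appendix.

## 2 The estimator

We observe
$$Y_{i1}=X_i+Z_{i1},\qquad Y_{i2}=X_i+Z_{i2},\qquad i=1,\dots,n,$$
where all the $X_i$ and $Z_{ij}$ are independent. The $X_i$ have density $f_X$, and the $Z_{ij}$ have a common unknown distribution. For convenience $n\ge4$ is even.

We write $\varphi_g(t)=\int e^{itx}g(x)\,dx$ for a function $g$, and $\varphi_X,\varphi_Z$ for the characteristic functions. Let $\psi=|\varphi_Z|^2$ and $\langle t\rangle=(1+t^2)^{1/2}$. The target is
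$$\theta_r=\theta_r(f_X)=(2\pi)^{-1}\int t^{2r}|\varphi_X(t)|^2\,dt .$$

Put $Y_i=Y_{i1}$ and $D_i=Y_{i2}-Y_{i1}$. The pair $(Y,D)$ has characteristic function
$$\Phi(t,u)=\varphi_X(t)\varphi_Z(t-u)\varphi_Z(u).\tag{2.1}$$
Let $w$ be the standard normal density and $K(d)=\int w(u)e^{iud}du=e^{-d^2/2}$. Define
$$B(t)=\int w(u)\psi(u)\psi(t-u)\,du,\qquad A(t)=\int w(u)|\Phi(t,u)|^2du=|\varphi_X(t)|^2B(t).\tag{2.2}$$
Inserting the integral for $K$ and using independence gives
$$A(t)=\mathrm E[\cos\{t(Y_1-Y_2)\}K(D_1-D_2)],\qquad B(t)=\mathrm E[\cos(tD_1)K(D_1-D_2)].$$
Thus $|\varphi_X|^2=A/B$ is a ratio of two estimable functions. Since $B$ is a local average of $\psi$, it can be positive where $\varphi_Z$ vanishes.

Let $\widehat B(t)$ be the average of $\cos(tD_i)K(D_i-D_j)$ over the ordered pairs $i\ne j$ in the first half of the sample. Let $\widehat A(t)$ be the average of $\cos\{t(Y_i-Y_j)\}K(D_i-D_j)$ over the ordered pairs $i\neq j$ in the second half. These estimators are unbiased, even in $t$, and independent. For a bounded symmetric set $E$ determined by the first half, put
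$$\widehat\theta_r(E)=(2\pi)^{-1}\int_E t^{2r}\,\widehat A(t)/\widehat B(t)\,dt.\tag{2.3}$$
The estimator with bandwidth $h$ is
$$\widehat\theta_{r,h}=\widehat\theta_r\big(\{t:|t|\le1/h,\ \widehat B(t)\ge n^{-1/2}\}\big).\tag{2.4}$$
The threshold $n^{-1/2}$ is due to Neumann (1997). If $K$ is replaced by $1$ and $\widehat B$ by $\psi$, and the threshold is dropped, then (2.4) becomes the diagonals-out, sinc-kernel version of the estimator of Delaigle and Gijbels (2001).

**Definition 1.** *An envelope is an even, continuous, positive function $\lambda$ that is non-increasing on $[0,\infty)$.*

*(i) $\mathcal G(\lambda)$ is the class of error distributions such that $B(t)\ge\lambda(t)$ for all $t$.*

*(ii) $\mathcal O(\beta)$ is the class of error distributions such that $d_0\langle t\rangle^{-\beta}\le|\varphi_Z(t)|\le d_1\langle t\rangle^{-\beta}$ for all $t$, where $d_0,d_1$ are given positive constants.*

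The class $\mathcal O(\beta)$ is the usual one of ordinary smooth errors (Fan, 1991). By (2.2) it is contained in $\mathcal G(c\langle\cdot\rangle^{-2\beta})$ for some $c>0$.

## 3 Mean squared error and bandwidth selection

We use the following conditions. The second is needed only for lower bounds.

**Condition A:**

(A1). $r\ge0$ is an integer, $s>r$, $s\ge1$ and $L>0$;

(A2). $f_X$ belongs to the class $\mathcal F$ of densities $f$ with $\|f\|_s^2=(2\pi)^{-1}\int\langle t\rangle^{2s}|\varphi_f|^2\le L$.

**Condition B:**

(B1). For some $\nu>1$ and $M\ge1$, we have $\langle t\rangle^\nu\lambda(t)\le M\langle t'\rangle^\nu\lambda(t')$ whenever $0\le t'\le t$;

(B2). $\lambda(0)\le\lambda_0$, where $\lambda_0>0$ is a constant depending only on $\nu$ and $M$.

Condition (B2) is a normalization, since multiplying $\lambda$ by a constant does not change the rates below.

For a class $\mathcal G$ of error distributions $G$, the minimax risks with unknown and with known errors are
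$$R_n(\mathcal G)=\inf_{\widehat\theta}\sup_{G\in\mathcal G}\sup_{f_X\in\mathcal F}\{\mathrm E(\widehat\theta-\theta_r)^2\}^{1/2},\qquad R_n^0(\mathcal G)=\sup_{G\in\mathcal G}\inf_{\widehat\theta}\sup_{f_X\in\mathcal F}\{\mathrm E(\widehat\theta-\theta_r)^2\}^{1/2}.$$
In both, the estimator may use all $2n$ measurements. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity.

### 3.1 Minimax mean squared error

**Proposition 1.** *Under Condition A, for every error distribution with $B>0$ on $[-1/h,1/h]$,*
$$\mathrm E(\widehat\theta_{r,h}-\theta_r)^2\le C\left[h^{4(s-r)}+\frac1n\int\frac{t^{4r}|\varphi_X|^2}{B}+\frac1{n^2}\int\frac{t^{4r}}{B^2}+\frac1n\Big(\int\frac{t^{2r}|\varphi_X|^2}{B}\Big)^2\right].$$
*The integrals are over $|t|\le1/h$, and $C$ depends only on $r,s,L$. If $B$ is known and is used in place of $\widehat B$, without threshold, the last term can be omitted.*

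For $T\ge1$ define
$$v_n^0(T)=\frac{T^s}{\{n\lambda(T)\}^{1/2}}+\frac{T^{2s+1/2}}{n\lambda(T)},\qquad v_n(T)=v_n^0(T)+\frac1{n^{1/2}\lambda(T)},$$
and
$$\rho_n(\lambda)=\sup_{T\ge1}T^{-2(s-r)}\min\{1,v_n(T)\}.\tag{3.1}$$
Define $\rho_n^0(\lambda)$ in the same way from $v_n^0$. The function $v_n$ is continuous and increases to infinity. When $v_n(1)\le1$, let $T_n$ be the solution of $v_n(T)=1$.

**Theorem 1.** *Under Conditions A and B,*
$$R_n(\mathcal G(\lambda))\asymp\rho_n(\lambda),\qquad R_n^0(\mathcal G(\lambda))\asymp\rho_n^0(\lambda),$$
*with constants depending only on $r,s,L,\nu,M$. When $v_n(1)\le1$, the first rate is attained by $\widehat\theta_{r,h}$ with $h=1/T_n$. The upper bounds do not require Condition B.*

**Corollary 1.** *Assume Condition A, and let $c>0$ be small enough.*

*(i) If $\lambda(t)=c\langle t\rangle^{-2\beta}$ with $\beta>1/2$, then $R_n^0(\mathcal G(\lambda))\asymp n^{-1/2}+n^{-4(s-r)/(4s+4\beta+1)}$, and*
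$$R_n(\mathcal G(\lambda))\asymp\begin{cases}n^{-1/2}&\text{if } s\ge2r+\beta+1/4,\\ n^{-4(s-r)/(4s+4\beta+1)}&\text{if }\beta-1/4\le s\le2r+\beta+1/4,\\ n^{-(s-r)/(2\beta)}&\text{if } s\le\beta-1/4.\end{cases}$$

*(ii) If $\lambda(t)=c\exp(-|t|^\beta/\gamma)$ with $\beta,\gamma>0$, both risks are of order $(\log n)^{-2(s-r)/\beta}$.*

**Remark 1.** The lower bounds in Theorem 1 use only symmetric error densities with $\varphi_Z\ge\lambda^{1/2}$. Assuming symmetry and the absence of zeros would therefore not improve the rates.

The least favourable errors in Theorem 1 have a characteristic function that stays large over a long range and then drops. Such errors do not belong to $\mathcal O(\beta)$ with fixed constants. One might therefore expect a lower threshold in that class. The next theorem shows that the threshold is the same.

**Theorem 2.** *Assume Condition A. Let $\beta>1/2$ and $d_0\le1/2$, and let $d_1$ be large enough, depending on $\beta$. Then*
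$$R_n^0(\mathcal O(\beta))\asymp n^{-1/2}+n^{-4(s-r)/(4s+4\beta+1)},$$
*and the following statements hold.*

*(i) If $s\ge\beta-1/4$, then $R_n(\mathcal O(\beta))\asymp R_n^0(\mathcal O(\beta))$.*

*(ii) If $s<\beta-1/4$, there is $\delta'>0$ such that $R_n(\mathcal O(\beta))\ge n^{\delta'}R_n^0(\mathcal O(\beta))$ for all large $n$.*

*All three assertions also hold for the subclass of symmetric errors.*

**Remark 2.** To prove (ii), we multiply $\varphi_Z$ by independent random factors on many frequency bands, and divide $\varphi_X$ by the same factors. The law of a single measurement does not depend on the factors. The second measurement reveals essentially only their low-order moments. But $\theta_r$ depends on the mean of their inverse squares, which those moments do not determine.

### 3.2 Choice of the bandwidth

The bandwidth $1/T_n$ depends on $s$ and $\lambda$. We replace it by a data-driven set of frequencies. For $j=0,\dots,J=\lfloor\log_2n\rfloor$ let
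$$E_j=\big\{t:\widehat B(t)\ge\max(n^{-1/2},\,2^{-j}\langle t\rangle^{2r+1/2})\big\},$$
and define
$$\widetilde\theta_r=\max_{0\le j\le J}\big\{\widehat\theta_r(E_j)-2^jn^{-1}(\log n)^2\big\}.\tag{3.2}$$
Maximizing penalized estimates of a quadratic functional is an idea of Laurent and Massart (2000). The rule (3.2) needs no pilot estimate of a higher derivative and no reference density.

**Theorem 3.** *Assume Condition A.*

*(i) For every envelope $\lambda$, we have $\widetilde\theta_r-\theta_r=O_P\{\rho_n(\lambda)(\log n)^2\}$, uniformly over $\mathcal F\times\mathcal G(\lambda)$.*

*(ii) Fix $f_X$ and the error distribution. Suppose that $B(t)\ge c\langle t\rangle^{-2\beta}$ for some $c>0$ and $\beta\geq0$, and that $s>2r+\beta+1/4$. Then $n^{1/2}(\widetilde\theta_r-\theta_r)$ converges in distribution to $N(0,\sigma^2)$, with $\sigma^2<\infty$ given in (A.12).*

**Remark 3.** We do not claim that the power of the logarithm in (i), or the variance in (ii), is the smallest possible.

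## 4 Examples

**Errors without zeros.** Laplace errors have $\beta=2$, and Gamma errors have $\beta$ equal to their shape parameter. For unknown Laplace errors, $\widetilde\theta_2$ is root-$n$ asymptotically normal when $s>25/4$. For unknown exponential errors, which are not symmetric, the condition is $s>21/4$.

**Errors with zeros.** For a sum of $k$ independent errors uniform on $[-a,a]$, we have $\psi(t)=\{\sin(at)/(at)\}^{2k}$. Then
$$B(t)\ge c\langle t\rangle^{-2k}\int_{-1}^1w(u)\psi(u)\sin^{2k}\{a(t-u)\}\,du.$$
The integral is a continuous, periodic and positive function of $t$. Hence the upper bounds apply with $\beta=k$, as if there were no zeros.

**A density that is not identified.** Let $b$ be the density with
$$\varphi_b(t)=(1-|t|)_+e^{-|t|}.\tag{4.1}$$
It is the convolution of the Fejér and Cauchy densities, so $b(x)\asymp\langle x\rangle^{-2}$. Take $\beta>1$ and $c>0$ small. For $\tau\in[0,2\pi)$ define the densities
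$$f_X(x)=b(x)\{1+\cos(3x+\tau)\},\qquad f_Z(z)=b(z)\Big\{1+c\sum_{k\ge1}k^{-\beta}\cos k(3z-\tau)\Big\}.$$
Expanding (2.1) gives a sum of terms
$$e^{i(k-j-l)\tau}\varphi_b(t+3k)\varphi_b(t-u+3j)\varphi_b(u+3l),$$
with coefficients free of $\tau$. Such a term is nonzero only if $|3(k-j-l)|<3$, that is, if $k=j+l$. So the law of the data does not depend on $\tau$.

The densities $f_X$ are distinct. They are not translates of one another, because their characteristic functions agree near zero. Periodic obstructions of this kind are classical; see Evdokimov and White (2012) for identification conditions in the presence of zeros.

Given $t$, choose $k$ with $|t-3k|\le3/2$. Restricting (2.2) to $|u-(t-3k)/2|\le1/8$ gives $B(t)\ge c'\langle t\rangle^{-2\beta}$. Also $\|f_X\|_s<\infty$ for every $s$. By Theorem 3, every $\theta_r$ is estimated at the root-$n$ rate, although $f_X$ is not identified even up to translation.

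## A Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Total variation distance is denoted by TV. Since $s>1/2$, the densities in $\mathcal F$ are uniformly bounded. So are the densities of $Y_1$ and of $Y_1-Y_2$.

### A.1 Preliminary results

**Lemma A.1.** *Let $\omega$ be a nonrandom, real, even, bounded function with bounded support. Then $\int\omega(\widehat A-A)=\mathcal L(\omega)+\mathcal Q(\omega)$, where both terms are centred and linear in $\omega$, the term $\mathcal L(\omega)$ is an average of i.i.d. variables, and*
$$\mathrm E\mathcal L(\omega)^2\lesssim n^{-1}\int\omega^2A,\qquad\mathrm E\mathcal Q(\omega)^2\lesssim n^{-2}\int\omega^2.$$

*Proof.* The statistic $\int\omega\widehat A$ is a U-statistic with kernel $H=K(D_1-D_2)\varphi_\omega(Y_1-Y_2)$. Let $\mathcal L$ and $\mathcal Q$ be the linear and degenerate parts of its Hoeffding decomposition. Since $|K|\le1$, Parseval's identity gives $\mathrm EH^2\lesssim\int\omega^2$. This bounds $\mathcal Q$.

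The projection of the kernel on one observation is
$$H_\omega(y,d)=\int w(u)e^{iud}\int\omega(t)\overline{\Phi(t,u)}e^{ity}\,dt\,du.\tag{A.1}$$
Jensen's inequality in $u$, followed by Parseval's identity in $t$, gives
$$\mathrm EH_\omega(Y,D)^2\lesssim\iint w(u)\omega(t)^2|\Phi(t,u)|^2\,dt\,du=\int\omega^2A.\qquad\square$$

By this bound, $H_\omega$ and $\mathcal L(\omega)$ extend by continuity to all real even $\omega$ with $\int\omega^2A<\infty$.

**Lemma A.2.** *Fix $t$ with $B=B(t)>0$, and a number $\tau\ge n^{-1/2}$. Put $\Delta=\widehat B-B$ and $I=\widehat B^{-1}1\{\widehat B\ge\tau\}$. Then $\mathrm E(BI)^2\le C$. If also $\tau\le\max(n^{-1/2},B/2)$, then*
$$\mathrm E(BI-1)^2+\mathrm E|BI-1+\Delta/B|\le C/(nB^2).$$

*Proof.* Hoeffding's (1963) inequality for bounded U-statistics gives $P(|\Delta|>x)\le2e^{-cnx^2}$. Hence $\mathrm E\Delta^2\lesssim n^{-1}$ and $\mathrm E\Delta^4\lesssim n^{-2}$. The event $\Omega=\{|\Delta|\le B/2\}$ therefore satisfies $P(\Omega^c)\lesssim(nB^2)^{-k}$ for $k=1,2$.

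We have $BI\le2$ on $\Omega$, and $BI\le n^{1/2}B$ always. This proves the first claim, and also the second when $nB^2<4$.

If $nB^2\ge4$, then $\tau\le B/2$. On $\Omega$ we then have $I=1/\widehat B$, so that
$$|BI-1|\le2|\Delta|/B,\qquad|BI-1+\Delta/B|\le2\Delta^2/B^2.$$
On $\Omega^c$ we have $|BI-1|\le n^{1/2}B$ and $|\Delta|/B\le2\Delta^2/B^2$. Taking expectations completes the proof. $\square$

For lower bounds we use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Suppose that $\theta_r\le x$ with probability at least $0.9$ under one prior, and that $\theta_r\ge x+2d$ with probability at least $0.9$ under another. If the two mixture laws of the data are within TV distance $1/2$, then the minimax root mean squared error is at least $cd$.

For a positive density $p$, write $(q,q')_p=\int qq'/p$ and $\|q\|_{[p]}^2=(q,q)_p$. Two simple hypotheses $p,p'$ satisfy the TV condition if $n\|p'-p\|_{[p]}^2\le1/2$.

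The next lemma is a variant of the random sign argument (Ingster and Suslina, 2003) that compares two mixtures. See Robins et al. (2009) for a different bound with the same purpose.

**Lemma A.3.** *Let $U_j,V_j$, $j\le N$, have integral zero, and put $U_\alpha=\sum\alpha_jU_j$ and $V_\alpha=\sum\alpha_jV_j$. Assume that $p+U_\xi\ge0$ and $p+V_\xi\ge0$ for all $\xi\in\{-1,1\}^N$. Assume also that, for all $\alpha\in\mathbb R^N$,*
$$n\|U_\alpha\|_{[p]}^2\le\mu|\alpha|^2,\qquad n\|V_\alpha\|_{[p]}^2\le\mu|\alpha|^2,\qquad n\|U_\alpha-V_\alpha\|_{[p]}^2\le\mu\tau^2|\alpha|^2,$$
*where $N^{1/2}\mu\le1/4$. Then, for uniformly distributed $\xi$,*
$$\mathrm{TV}\big(\mathrm E_\xi(p+U_\xi)^{\otimes n},\,\mathrm E_\xi(p+V_\xi)^{\otimes n}\big)\le C(N^{1/2}\mu\tau)^{1/2}.$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and put $F(U,V)=\mathrm E\{1+(U_\xi,V_{\xi'})_p\}^n$. The squared $L_2(p^{\otimes n})$ distance between the two likelihood ratios is $F(U,U)-2F(U,V)+F(V,V)$.

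Put $x=n(U_\xi,U_{\xi'})_p$ and $y=n(U_\xi,V_{\xi'})_p$. Each has the form $\xi^\top G\xi'$, where $G$ has operator norm at most $\mu$, and hence Frobenius norm $\|G\|_F\le1/4$. Since $\cosh z\le e^{z^2/2}$, replacing the signs one at a time by standard normal variables can only increase $\mathrm E\exp(\pm2\xi^\top G\xi')$. This expectation is thus at most
$$\det(I-4G^\top G)^{-1/2}\le(1-4\|G\|_F^2)^{-1/2}\le C.$$
The matrix of $x-y$ has operator norm at most $\mu\tau$, so $\mathrm E(x-y)^2\le N\mu^2\tau^2$. By the Cauchy–Schwarz inequality,
$$|F(U,U)-F(U,V)|\le\mathrm E\big[|x-y|e^{\max(|x|,|y|)}\big]\lesssim N^{1/2}\mu\tau .$$
The same bound holds for $|F(V,V)-F(U,V)|$, and TV is at most the $L_2$ distance. $\square$

The following lemma uses the moment matching idea of Lepski, Nemirovski and Spokoiny (1999).

**Lemma A.4.** *Let $Q(\eta)=\eta Q_1+\eta^2Q_2$. Suppose that, for all $\eta\in[0,1]$, we have $\int Q(\eta)=0$, $p+Q(\eta)\ge0$ and $n\|Q(\eta)\|_{[p]}^2\le\epsilon\le1$. If the distributions $\pi_0,\pi_1$ on $[0,1]$ have the same first $2m$ moments, then the corresponding mixtures of $\{p+Q(\eta)\}^{\otimes n}$ are within TV distance $C\epsilon^{(m+1)/2}$.*

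*Proof.* The squared $L_2(p^{\otimes n})$ distance between the likelihood ratios is
$$\sum_{k=0}^n\binom nk\iint(Q(\eta),Q(\eta'))_p^k\,d(\pi_0-\pi_1)(\eta)\,d(\pi_0-\pi_1)(\eta').$$
The terms with $k\le m$ vanish. The others sum to at most $4\sum_{k>m}\epsilon^k/k!$. $\square$

We now describe the densities used in all the lower bounds. With $b$ as in (4.1), let $f_0(x)=\delta_0b(\delta_0x)$, where $\delta_0\le1$ is so small that $\|f_0\|_s^2\le L/2$. Then $\varphi_{f_0}$ is Lipschitz and supported in $[-1,1]$.

For $T\ge16$, a *grid at level $T$* is a set of points $t_j\in[T+1,2T-1]$ at mutual distance at least $3$. Put $e_j(x)=f_0(x)\cos(t_jx)$. The transforms $\varphi_{e_j}$ have disjoint supports, contained in $\{T\le|t|\le2T\}$. Therefore, with $e_\alpha=\sum\alpha_je_j$,
$$\int e_\alpha=0,\qquad\int\frac{e_\alpha^2}{f_0}=\frac{|\alpha|^2}2,\qquad\theta_r(f_0+e_\alpha)=\theta_r(f_0)+\sum_j\alpha_j^2\theta_r(e_j),\qquad\theta_r(e_j)\asymp T^{2r}.\tag{A.2}$$
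The squared Sobolev norm is additive in the same way, and $\sum|\alpha_j|\le T^{1/2}|\alpha|$. So there is a constant $\kappa\le1/8$ such that
$$|\alpha|\le\kappa T^{-s}\quad\text{implies}\quad f_0+e_\alpha\in\mathcal F\ \text{ and }\ f_0+e_\alpha\ge f_0/2.\tag{A.3}$$

For integrable functions $f,g_1,g_2$, let
$$p[f;g_1,g_2](y,d)=\int f(x)g_1(y-x)g_2(y+d-x)\,dx.$$
Its Fourier transform is $\varphi_f(t)\varphi_{g_1}(t-u)\varphi_{g_2}(u)$. The density of $(Y,D)$ is $p[f_X;f_Z,f_Z]$.

**Lemma A.5.** *Let $g$ be an error density, $T\ge16$ and $\varepsilon>0$. Suppose that, for every grid at level $T$ and every $\alpha$,*
$$\|p[e_\alpha;g,g]\|_{[p]}^2\le C\varepsilon^2|\alpha|^2,\qquad\text{where }p=p[f_0;g,g].\tag{A.4}$$
*Then the minimax root mean squared error over $\mathcal F$, with $g$ known, is at least*
$$cT^{-2(s-r)}\min\Big\{1,\ \frac{T^s}{n^{1/2}\varepsilon}+\frac{T^{2s+1/2}}{n\varepsilon^2}\Big\}.$$

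*Proof.* First compare $f_0+ae_1$ with $f_0+(a-a')e_1$, where $a=\kappa T^{-s}$ and $a'=c\min\{a,(n^{1/2}\varepsilon)^{-1}\}$. For small $c$, (A.3) and (A.4) give the TV condition. By (A.2), the two values of $\theta_r$ differ by at least a multiple of $T^{2r}aa'$.

Next take a grid of $N=\lfloor T/3\rfloor$ points. Compare $f_0$ with $f_0+ae_\xi$, where $\xi$ is a vector of random signs and now
$$a^2=c\min\{\kappa^2T^{-2s}/N,\ (n\varepsilon^2N^{1/2})^{-1}\}.$$
For small $c$, Lemma A.3 with $V_j=0$, $\tau=1$ and $\mu=Cn\varepsilon^2a^2$ gives the TV condition. The values of $\theta_r$ differ by at least a multiple of $Na^2T^{2r}$. The larger of the two bounds gives the result. $\square$

### A.2 Proofs of the main results

**Proof of Proposition 1.** Let $I(t)$ be as in Lemma A.2 with $\tau=n^{-1/2}$, and let $\omega=t^{2r}I\,1\{|t|\le1/h\}$. Then
$$2\pi(\widehat\theta_{r,h}-\theta_r)=-\int_{|t|>1/h}t^{2r}|\varphi_X|^2+\mathcal L(\omega)+\mathcal Q(\omega)+\int_{|t|\le1/h}t^{2r}|\varphi_X|^2(BI-1).$$
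The first term is $O(h^{2(s-r)})$. For the next two, apply Lemma A.1 conditionally on the first half of the sample, and use $\mathrm E\omega^2\lesssim t^{4r}/B^2$. For the last, use Minkowski's inequality and Lemma A.2. If $B$ is known, take $I=1/B$, so that the last term is zero. $\square$

**Proof of Theorem 1.**

*Upper bounds.* If $v_n(1)>1$, then $\rho_n=1$ and the estimator $0$ suffices. Otherwise take $h=1/T_n$. Since $B\ge\lambda$ and $\lambda$ is non-increasing, the square roots of the four terms in Proposition 1 are bounded by multiples of
$$T_n^{-2(s-r)},\qquad\sup_{1\le T\le T_n}\frac{T^{2r-s}}{\{n\lambda(T)\}^{1/2}},\qquad\frac{T_n^{2r+1/2}}{n\lambda(T_n)},\qquad\sup_{1\le T\le T_n}\frac{T^{2r-2s}}{n^{1/2}\lambda(T)}.\tag{A.5}$$
Each of these is at most $\rho_n$, because $v_n\le1$ on $[1,T_n]$ and $v_n(T_n)=1$. The argument for $R_n^0$ is the same, with $v_n^0$ in place of $v_n$.

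*Construction of the errors.* Fix $T\ge16$. Let $b_T$ be the density with transform $\varphi_b(8t/T)$. Put
$$\Gamma(t)=\tfrac12\langle t\rangle^{-\nu/2}+\tfrac12e^{-|t|}.$$
This is the transform of a mixture of a symmetrized Gamma density and the Cauchy density. Let $S$ be even and smooth, with values in $[0,1]$, equal to $1$ for $3/4\le|t|\le9/4$, and supported in $\{1/2\le|t|\le3\}$.

The inverse transform of $\Gamma S$ is a Schwartz function, so it is dominated by a multiple of the Cauchy density. Hence, for some $\eta_0\in(0,1]$ and all $\eta\in[0,\eta_0]$, there is a density $k_\eta$ with transform $\Gamma(t/T)\{1+\eta S(t/T)\}$. Since $\nu>1$, both $\Gamma$ and $\Gamma'$ are square integrable. Rescaling, and using $b\asymp\langle\cdot\rangle^{-2}$, we obtain
$$\int k_\eta^2/b_T\le C,\qquad\int(k_\eta-k_0)^2/b_T\le C\eta^2.\tag{A.6}$$

Define
$$g_\eta=(1-\varepsilon)b_T+\varepsilon k_\eta,\qquad\varepsilon^2=C_1\lambda(T/16).$$
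We check that $g_\eta\in\mathcal G(\lambda)$. Provided that $\varepsilon\le1/2$, the function $\psi=\varphi_{g_\eta}^2$ is at least $0.02$ for $|t|\le T/16$. For $|t|>T/16$, Condition (B1) gives
$$\psi(t)\ge\tfrac14\varepsilon^2\langle t/T\rangle^{-\nu}\ge\tfrac14\varepsilon^217^{-\nu}\{\langle T/16\rangle/\langle t\rangle\}^\nu\ge\frac{C_1}{4\cdot17^\nu M}\,\lambda(t).$$
Choose $C_1=800\cdot17^\nu M$ and $\lambda_0=1/(4C_1)$. Then $\varepsilon\le1/2$, $200\lambda(0)\le0.02$, and $\psi\ge200\lambda$ everywhere. For $t\ge0$ and $0\le u\le1$ it follows that $\psi(u)\ge0.02$ and $\psi(t-u)\ge200\lambda(t)$. Thus $B(t)\ge4\lambda(t)\int_0^1w\ge\lambda(t)$.

*Lower bound for known errors.* Let $p_*=p[f_0;b_T,b_T]$. The Cauchy–Schwarz inequality gives
$$p[f;g_1,g_2]^2\le p_*\;p[f^2/f_0;\,g_1^2/b_T,\,g_2^2/b_T],$$
and hence
$$\|p[f;g_1,g_2]\|_{[p_*]}^2\le\int\frac{f^2}{f_0}\int\frac{g_1^2}{b_T}\int\frac{g_2^2}{b_T}.\tag{A.7}$$
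The supports of the Fourier transforms show that $p[e_\alpha;b_T,b_T]=0$. Every other term in the expansion of $p[e_\alpha;g_0,g_0]$ carries a factor $\varepsilon$. Also $p[f_0;g_0,g_0]\ge p_*/4$. So (A.2), (A.6) and (A.7) give (A.4) for $g_0$.

Apply Lemma A.5 and take the supremum over $T/16\ge1$. This yields $R_n\ge R_n^0\ge c\rho_n^0$.

*Lower bound for unknown errors.* Pair the error density $g_\eta$ with
$$f_{(\eta)}=f_0+\kappa T^{-s}(1+\eta)^{-1}e_1,$$
and put $p_\eta=p[f_{(\eta)};g_\eta,g_\eta]$. We claim that
$$p[f_{(\eta)};b_T,b_T],\qquad p[f_{(\eta)};k_\eta,b_T],\qquad p[f_{(\eta)};b_T,k_\eta]$$
do not depend on $\eta$.

The first equals $p_*$. The transform of the second vanishes unless $|u|\le T/8$, and unless $|t|\le1$ or $T\le|t|\le2T$. When $|t|\le1$, we have $S((t-u)/T)=0$, and no factor depends on $\eta$. When $T\le|t|\le2T$, we have $S((t-u)/T)=1$, and the factors $1+\eta$ and $(1+\eta)^{-1}$ cancel. The third is treated in the same way, with $u$ and $t-u$ interchanged.

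Consequently
$$p_\eta-p_0=\varepsilon^2\{p[f_{(\eta)};k_\eta,k_\eta]-p[f_{(0)};k_0,k_0]\}.$$
Change the three arguments one at a time, and use (A.6), (A.7) and $p_0\ge p_*/8$. This gives $\|p_\eta-p_0\|_{[p_0]}^2\lesssim\varepsilon^4\eta^2$.

The TV condition therefore holds for $\eta=c\min\{1,(n^{1/2}\varepsilon^2)^{-1}\}$. The two values of $\theta_r$ differ by at least a multiple of $\eta T^{-2(s-r)}$. Taking the supremum over $T$ supplies the remaining term of $\rho_n$. $\square$

**Proof of Corollary 1.** Up to constants, the three terms of $v_n$ can be treated separately in (3.1). In case (i) they contribute, respectively,
$$n^{-1/2}+n^{-(s-r)/(s+\beta)},\qquad n^{-4(s-r)/(4s+4\beta+1)},\qquad n^{-1/2}+n^{-(s-r)/(2\beta)}.$$
The second expression dominates $n^{-(s-r)/(s+\beta)}$, and (i) follows.

In case (ii), $v_n(T)$ is bounded by a negative power of $n$ for $T\le c(\log n)^{1/\beta}$, while $v_n^0(T)\ge1$ for $T\ge C(\log n)^{1/\beta}$. This gives both rates. $\square$

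**Proof of Theorem 2.** The upper bounds follow from Theorem 1, since $\mathcal O(\beta)\subset\mathcal G(c\langle\cdot\rangle^{-2\beta})$.

For the lower bounds, let $g_0$ now be the symmetric density with transform
$$\zeta(t)=\tfrac12\langle t\rangle^{-\beta}+\tfrac12(1+|t|)e^{-|t|}.$$
The second component has density $2\pi^{-1}\langle z\rangle^{-4}$, so $g_0(z)\ge\pi^{-1}\langle z\rangle^{-4}$. The weak derivatives of $\zeta$ satisfy $|\zeta^{(j)}(t)|\lesssim\langle t\rangle^{-\beta}$ for $j\le3$. We take $d_1\ge2\sup_t\langle t\rangle^\beta\zeta(t)$.

Put $p_0=p[f_0;g_0,g_0]$. Restricting its defining integral to $|x-y|\le1$ gives $p_0(y,d)\ge c\langle y\rangle^{-2}\langle d\rangle^{-4}$. By Parseval's identity, for every density $p\ge p_0/8$,
$$\|q\|_{[p]}^2\lesssim\sum_{i\le1,\ j\le2}\iint|\partial_t^i\partial_u^j\varphi_q(t,u)|^2\,dt\,du.\tag{A.8}$$
Since $\beta>1/2$, we also have, for $|t|\ge T$ and $W\ge1$,
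$$\int\frac{du}{\langle u\rangle^{2\beta}\langle t-u\rangle^{2\beta}}\lesssim T^{-2\beta},\qquad\int_{|u|\wedge|t-u|\geq W}\frac{du}{\langle u\rangle^{2\beta}\langle t-u\rangle^{2\beta}}\lesssim T^{-2\beta}W^{1-2\beta}.\tag{A.9}$$
Both bounds hold because one of $|u|$ and $|t-u|$ is at least $T/2$.

The $\varphi_{e_j}$ have disjoint supports of bounded length and are uniformly Lipschitz. So (A.8) and (A.9) give (A.4) for $g_0$, with $\varepsilon=T^{-\beta}$. Lemma A.5 yields the lower bound for $R_n^0$, and (i) follows.

Now suppose that $s<\beta-1/4$, so that $\beta>1$. Put
$$\gamma=\min(\beta-\tfrac14-s,\ \tfrac12),\qquad\delta=\gamma/10,$$
and define $T$ and $W$ by $n=T^{2s+2\beta+1/2+\delta}$ and $W=T^\gamma$. We show that $R_n\ge cT^{-2(s-r)}$ for large $n$, which proves (ii).

*Step 0: the hypotheses.* For $k=1,\dots,\lfloor T/(10W)\rfloor$, let $c_k=T+(10k-5)W$. Let $S_k(t)=S_*((|t|-c_k)/W)$, where $S_*$ is smooth, has values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $[-4,4]$. For a vector $\eta$ with coordinates in $[0,1]$, put
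$$\zeta_\eta=\zeta\Big(1+\sum_k\eta_kS_k\Big),$$
and let $g_\eta$ be its inverse Fourier transform.

The function $\zeta_\eta-\zeta$ is supported in $\{T\le|t|\le2T\}$, and its derivatives of order at most $4$ are $O(T^{-\beta})$. Hence $|g_\eta-g_0|\lesssim T^{1-\beta}\langle z\rangle^{-4}$. For large $n$, $g_\eta$ is therefore a symmetric density in $\mathcal O(\beta)$, with $g_\eta\ge g_0/2$. In particular, $p_\eta=p[f_0;g_\eta,g_\eta]\ge p_0/4$.

Use the grid $t_{kl}=c_k+3l$, $1\le l\le W/4$. With $a=\kappa T^{-s-1/2}$ and signs $\xi_{kl}$, let
$$f_{\xi,\eta}=f_0+a\sum_{k,l}\xi_{kl}(1+\eta_k)^{-1}e_{kl}.$$
This belongs to $\mathcal F$ by (A.3).

Fix an integer $m$ with $0.45\gamma(m+1)>1$. Let $\pi_0$ and $\pi_1$ put mass $2^{-2m}\binom{2m+1}j$ at the points $j/(2m+1)$, for even and for odd $j$ respectively. The difference of their expectations is a multiple of a finite difference of order $2m+1$. So their first $2m$ moments agree. Their expectations of $(1+\eta)^{-2}$ differ, because the derivative of order $2m+1$ of this function has constant sign.

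Under prior $i\in\{0,1\}$, the $\eta_k$ are i.i.d. with law $\pi_i$, and the $\xi_{kl}$ are independent uniform signs.

*Step 1: separation.* By (A.2),
$$\theta_r(f_{\xi,\eta})=\theta_r(f_0)+a^2\sum_k(1+\eta_k)^{-2}m_k,$$
with nonrandom $m_k\asymp WT^{2r}$. The two prior means differ by at least $cT^{-2(s-r)}$. The prior standard deviations are $O\{(W/T)^{1/2}T^{-2(s-r)}\}$, which is of smaller order. It remains to show that the two mixture laws of the data merge in total variation.

*Step 2: removing $\eta$ from the oscillating part.* Define
$$U_{kl}=a(1+\eta_k)^{-1}p[e_{kl};g_\eta,g_\eta],\qquad V_{kl}=a\,p[e_{kl};g_0,g_0].$$
The density of one observation is $p_\eta+U_\xi$. We compare it with $p_\eta+V_\xi$, for fixed $\eta$.

We have $|U_{kl}|,|V_{kl}|\le4ap_\eta$, and there are at most $T$ indices. Since $4aT\le1/2$, adding to $p_\eta$ at most one of $\pm U_{kl},\pm V_{kl}$ for each index gives a density that is at least $p_\eta/2\ge p_0/8$. Thus (A.8) applies to all such densities.

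The transform of $U_{kl}-V_{kl}$ is
$$a\varphi_{e_{kl}}(t)\Big\{\frac{\zeta_\eta(t-u)\zeta_\eta(u)}{1+\eta_k}-\zeta(t-u)\zeta(u)\Big\}.$$
On the support of $\varphi_{e_{kl}}$ we have $\big||t|-c_k\big|\le W$. If also $|u|\le W$, then $\zeta_\eta(u)=\zeta(u)$ and $\zeta_\eta(t-u)=(1+\eta_k)\zeta(t-u)$. So the transform vanishes when $|u|\le W$, and likewise when $|t-u|\le W$.

The derivatives of $\zeta_\eta$ of order at most $3$ are $O(\langle t\rangle^{-\beta})$, uniformly in $\eta$. By (A.8), (A.9) and disjointness of the supports, the three norm bounds of Lemma A.3 hold with
$$\mu=Cna^2T^{-2\beta}\asymp T^{\delta-1/2},\qquad\tau=W^{1/2-\beta}\le W^{-1/2}.$$

Split the indices into $O(T^{2\delta})$ groups, each of size at most $1/(16\mu^2)$. Replace $U$ by $V$ one group at a time. At each replacement, condition on the signs outside the group, absorb their terms into $p$, and apply Lemma A.3. By convexity of TV and the triangle inequality,
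$$\mathrm{TV}\big(\mathrm E_\xi(p_\eta+U_\xi)^{\otimes n},\,\mathrm E_\xi(p_\eta+V_\xi)^{\otimes n}\big)\lesssim T^{2\delta}W^{-1/4}=T^{-\gamma/20},$$
uniformly in $\eta$.

*Step 3: moment matching.* The function $V_\xi$ does not depend on $\eta$. The transform of $p_\eta$ vanishes for $|t|>1$. For $|t|\le1$ and $k\ne k'$, we have $S_k(t-u)S_{k'}(u)=0$. Therefore $p_\eta=p_0+\sum_kQ_k(\eta_k)$, where $Q_k(\eta_k)$ has transform
$$\varphi_{f_0}(t)\zeta(t-u)\zeta(u)\big[\{1+\eta_kS_k(t-u)\}\{1+\eta_kS_k(u)\}-1\big].$$
This transform is a polynomial of degree two in $\eta_k$ without constant term, and it vanishes at the origin. Its support has area $O(W)$, and the derivatives appearing in (A.8) are $O(T^{-2\beta})$. Thus, for $p\ge p_0/8$,
$$n\|Q_k(\eta_k)\|_{[p]}^2\lesssim nWT^{-4\beta}\le T^{\delta+\gamma-2\gamma}=T^{-0.9\gamma}.$$

Change the law of $\eta_k$ from $\pi_0$ to $\pi_1$, one $k$ at a time, conditioning on $\xi$ and on the other coordinates of $\eta$. Apply Lemma A.4, with $p$ equal to $p_\eta+V_\xi$ evaluated at $\eta_k=0$. There are at most $T$ changes. The two mixtures of $(p_\eta+V_\xi)^{\otimes n}$ are thus within TV distance $CT^{1-0.45\gamma(m+1)}$, which tends to zero.

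Steps 2 and 3 show that the two mixture laws of the data merge. Together with Step 1, this gives $R_n\ge cT^{-2(s-r)}$. $\square$

**Proof of Theorem 3.** Write $\ell=\log n$ and $u_j=2^j/n$. Let $I_j=1_{E_j}/\widehat B$ and $\omega_j=t^{2r}I_j$. The weights $\omega_j$ increase with $j$, and $0\le\omega_j\le2^j\langle t\rangle^{-1/2}$. Since $\widehat B\le1$, they vanish for $|t|>n^2$. Hence $\int\omega_j^2\lesssim4^j\ell$.

By Lemma A.1, $\widehat\theta_r(E_j)=M_j+L_j+Q_j$, where
$$2\pi M_j=\int\omega_jA,\qquad2\pi L_j=\mathcal L(\omega_j),\qquad2\pi Q_j=\mathcal Q(\omega_j).$$
The sequence $M_j$ is non-decreasing.

Let $i$ be the smallest nonnegative integer with $2^i\ge2\langle T_n\rangle^{2r+1/2}/\lambda(T_n)$. Then $u_i\lesssim T_n^{-2(s-r)}\to0$, so $i\le J$ for large $n$. Conditionally on the first half of the sample, Lemma A.1 gives
$$\mathrm EQ_j^2\lesssim u_j^2\ell,\qquad\mathrm E(L_j-L_i)^2\lesssim u_{i\vee j}|M_j-M_i|.$$
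For the second bound we used that $\omega_j-\omega_i$ has constant sign and modulus at most $2^{i\vee j}$.

Apply Chebyshev's inequality, a union bound over $j$, and the inequality $(2xy)^{1/2}\le x+y/2$. With probability at least $1-C/\ell$ we have, for all $j$,
$$|Q_j|\le u_j\ell^2/2,\qquad|L_j-L_i|\le|M_j-M_i|+u_{i\vee j}\ell^2/2.$$
On this event, the $j$th penalized estimate in (3.2) is

* at most $M_i+L_i+2(M_j-M_i)$ if $j>i$;
* at most $M_i+L_i+u_i\ell^2/2$ if $j\le i$;
* at least $M_i+L_i-3u_i\ell^2/2$ if $j=i$.

Hence
$$|\widetilde\theta_r-M_i-L_i|\le2(M_J-M_i)+2u_i\ell^2.\tag{A.10}$$

(i). For $j\ge i$ and $|t|\le T_n$, the threshold defining $E_j$ is at most $\max\{n^{-1/2},B(t)/2\}$. Use the second part of Lemma A.2 on $|t|\le T_n$, and the first part elsewhere. With (A.5), this gives $\mathrm E|M_j-\theta_r|\lesssim\rho_n$ for $j=i$ and $j=J$. Similarly,
$$\mathrm EL_i^2\lesssim\frac1n\int_{|t|\le T_n}\frac{t^{4r}|\varphi_X|^2}B+u_i\int_{|t|>T_n}t^{2r}|\varphi_X|^2\lesssim\rho_n^2.$$
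Since $u_i\lesssim\rho_n$, the claim follows from (A.10).

(ii). Take $\lambda=c\langle\cdot\rangle^{-2\beta}$. Since $s>2r+\beta+1/4$, we have $T_n\asymp n^{1/(2s+2\beta+1/2)}$, and
$$T_n^{-2(s-r)}\ell^2=o(n^{-1/2}),\qquad n^{1/2}\lambda(T_n)\to\infty,\qquad\int\langle t\rangle^{4r}|\varphi_X|^2/B<\infty.$$
For $j=i$ and $j=J$, Lemma A.2 now gives
$$M_j-\theta_r=-\frac1{2\pi}\int\frac{t^{2r}|\varphi_X|^2}B(\widehat B-B)\,dt+o_P(n^{-1/2}).\tag{A.11}$$
Indeed, the expected modulus of the remainder is at most a multiple of
$$\frac1{n\lambda(T_n)}\int\frac{t^{2r}|\varphi_X|^2}B+T_n^{-2(s-r)}+n^{-1/2}\int_{|t|>T_n}\frac{t^{2r}|\varphi_X|^2}B.$$
In particular, the right side of (A.10) is $o_P(n^{-1/2})$.

Let $\omega_\infty=t^{2r}/B$. By Lemma A.2 and dominated convergence,
$$\mathrm E\int(\omega_i-\omega_\infty)^2A=\int\frac{t^{4r}|\varphi_X|^2}B\,\mathrm E(BI_i-1)^2\to0.$$
Hence $2\pi L_i=\mathcal L(\omega_\infty)+o_P(n^{-1/2})$.

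The leading term of (A.11) is a centred U-statistic with a fixed bounded kernel. The variable $\mathcal L(\omega_\infty)$ is an average of i.i.d. square integrable variables. The two are computed from independent halves of size $n/2$. The central limit theorem gives the result, with
$$\sigma^2=\frac2{\pi^2}\big\{\operatorname{var}H_{\omega_\infty}(Y,D)+\operatorname{var}H_*(D)\big\}.\tag{A.12}$$
Here $H_\omega$ is defined in (A.1), and
$$H_*(d)=\frac12\int\frac{t^{2r}|\varphi_X(t)|^2}{B(t)}\,\mathrm E\big[\{\cos(td)+\cos(tD)\}K(d-D)\big]\,dt.\qquad\square$$
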